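\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\osc}[1]{\|#1\|_{\mathrm{osc}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\dl}{\delta^{\mathrm{logit}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{An Unbiased Stochastic Nested Fixed Point Algorithm for BLP Estimation
with a Bounded Simulation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
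\maketitle

\begin{abstract}
The stochastic nested fixed point (SNFP) estimator of Lu, Seo, Shin, and Zhang fits a random coefficients logit
demand model in one pass over $T$ markets. Its limit theory requires the number $R$ of simulation draws per market
to grow faster than $\sqrt T$. We remove this requirement by replacing the inner loop with an exactly unbiased demand
inversion that stores no draws. The resulting estimator is $\sqrt T$-asymptotically normal for every fixed expected
number of draws $R>1$. It has the limit distribution of GMM with exact integrals when $R\to\infty$, however slowly.
Neither result needs a global drift condition, a bound on the number of products, or a lower bound on shares. An
information bound shows that $R\to\infty$ is necessary for efficiency among regular procedures that learn the taste
distribution from draws. When that distribution may vary across markets, our variance inflation also has the smallest
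possible leading constant at a given budget per market. When tastes are known to be normal and markets are bounded,
a tabulated variant attains the GMM limit with $o(T)$ draws in total.
\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

Empirical work on differentiated products relies heavily on the demand model of \citet{blp1995}, known as BLP. Its
estimation involves two numerical tasks. Market shares are integrals over consumer tastes and are usually simulated,
and the simulated share equations are then inverted to recover mean utilities. Both tasks recur in every market, and
scanner datasets now contain millions of markets.

\citet{lssz2026}, henceforth LSSZ, reduce this burden with their stochastic nested fixed point (SNFP) algorithm,
which inverts one market, updates the parameter, and moves on. Their main result is that the averaged iterate has the
limit distribution $N(0,\Sigma_\theta)$ of the generalized method of moments (GMM) estimator with exact integrals,
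provided that
\begin{equation}\label{eq:old-rate}
  \sqrt T/R\to0,
\end{equation}
where $T$ is the number of markets and $R$ is the number of draws in each. The condition arises because inverting
simulated shares creates a bias of order $1/R$. It implies that a single pass takes more than $T^{3/2}$ evaluations
of the logit formula, and that the block of draws held in memory grows with $T$. With $100$ million markets, it asks
for $R$ to be large relative to $10{,}000$. The shared low-discrepancy draws analyzed by LSSZ lead to the same
exponent.

This paper removes condition~\eqref{eq:old-rate}. We keep the outer recursion of SNFP and change the inner loop. The
new loop takes a preset number of contraction steps, each with new draws, and averages the results. Occasionally it
adds a correction computed from larger batches. Its output is exactly unbiased for the mean utilities, and each draw
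is used at most twice and then discarded. We call the resulting estimator unbiased SNFP, and we let $R$ denote its
\emph{expected} number of draws per market.

The paper makes three contributions. First, we obtain a limit theory with no condition linking $R$ to $T$
(Theorems~\ref{thm:inversion} and~\ref{thm:main}). For every fixed $R>1$, the estimator is $\sqrt T$-asymptotically
normal and correctly centered, at an expected total cost of $O(T)$ logit evaluations. Its asymptotic variance is
\begin{equation}\label{eq:intro-var}
  \Sigma_\theta+R^{-1}A^\ast\Psi A^{\ast\top}+o(R^{-1})\qquad\text{as }R\to\infty,
\end{equation}
for matrices $A^\ast$ and $\Psi$ defined in Section~\ref{sec:model}. If $R$ diverges with $T$ at any rate, the limit
is $N(0,\Sigma_\theta)$. The usual sandwich formula gives valid standard errors in both cases. BLP estimation thus
acquires the property that \citet{mcfadden1989} and \citet{pakes1989} obtained for moments that are linear in the
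simulator.

Second, we weaken the assumptions. LSSZ require the scaled population moment to point toward the true parameter from
everywhere in the parameter space. They also bound the number of products and the instruments, bound all shares away
from zero, and take tastes to be normal. We drop the drift condition and the bounds on products and shares. The
instruments need only a second moment, and the taste distribution may be any light-tailed law that varies across
markets. These relaxations also apply to the original inner loop under~\eqref{eq:old-rate}
(Corollary~\ref{cor:original}).

Third, we determine how far the simulation budget can be reduced. If the taste distribution is available only through
draws, no regular procedure is efficient with bounded $R$. If that distribution may also vary across markets, no
regular procedure with a budget of $R$ draws in each market improves the coefficient of $R^{-1}$
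in~\eqref{eq:intro-var} under efficient weighting (Theorem~\ref{thm:lower} and Corollary~\ref{cor:optimal}). These
bounds allow unlimited computation and any number of passes. In the setting of LSSZ, where tastes are known to be
normal, that knowledge can be exploited, and the limit $N(0,\Sigma_\theta)$ is attainable with an average number of
draws per market that tends to zero (Theorem~\ref{thm:known}).

Our results are theoretical. We report no numerical experiments and have not optimized the tuning constants.

\subsection*{Related Literature}

Three lines of work are close to ours. The first concerns simulation error in BLP. \citet{blintonp2004} study many
products, and \citet{freyberger2015} studies many markets. \citet{freyberger2015} and, for general approximate
estimators, \citet{ks2017} remove the leading bias term. A remainder of higher order in $1/R$ survives, so $R$ must
still grow as a power of $T$ for that order to be negligible. \citet{hong2021} and LSSZ analyze one block of random
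draws evaluated in every market, which must be at least of order $T$ to preserve the $\sqrt T$ rate. High-order
quadrature can be economical when there are few random coefficients, but its justification requires an integration
error of $o(T^{-1/2})$, which again ties the work per market to $T$. \citet{all2026} accelerate estimation for a
given set of draws.

The second line is stochastic approximation with averaging \citep{pj1992}. It has been developed for GMM with exactly
computable moments by \citet{sgmm}, \citet{slim}, and \citet{nguyen2026}. For likelihood models, \citet{sauss2026}
use unbiased simulated scores, and \citet{mendes2026} corrects the bias of approximate samplers. Both rest on writing
the score as a conditional expectation, a representation that the BLP inverse does not come with. \citet{mendes2026}
also works under local conditions, using a pilot, a trust region, and a burn-in. Our localization is a lock-in
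argument in the sense of \citet{borkar2002}.

The third line, unbiased multilevel simulation, supplies our main tool. Randomizing a telescoping sum is due to
\citet{mcleish2011} and \citet{rg2015}. We take the comparison of a batch with its two halves, and the decay rate of
the level probabilities, from \citet{bgp2019}. Starting coupled contracting chains at different times is from
\citet{gr2014}, and \citet{vihola2018} shows that debiasing can be asymptotically free. Multilevel estimates have
been used inside stochastic approximation by \citet{frikha2016}, \citet{dereich2019}, \citet{hu2023}, and
\citet{sen2026}. The closest result is Theorem~3 of \citet{bgp2019}, which debiases the minimizer of a convex program
on a compact set by solving sample programs exactly. Demand inversion is a convex program, so that theorem suggests
that a given market can be debiased. What we add is a scheme that solves no sample program, has bounds that are
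uniform in the number of products and in the shares, and attains the optimal variance constant.

\medskip
Section~\ref{sec:model} describes the model and the result of LSSZ, Section~\ref{sec:algorithm} the algorithm, and
Section~\ref{sec:theory} its theory. Section~\ref{sec:conclusion} discusses open questions. All proofs are in the
appendices.

\section{Demand Model and the SNFP Estimator}\label{sec:model}

\subsection{Setup}

A market $O$ has inside goods $j=1,\dots,J$ and an outside good $j=0$. We observe characteristics $x_j$, instruments
$z_j$, shares $S=(S_0,\dots,S_J)$, and possibly other market descriptors. The matrices $X$ and $Z$ have rows
$x_j^\top$ and $z_j^\top$ for $j\ge1$. A consumer with taste shock $\nu\in\mathbb R^{d_v}$ values good $j$ at
$\delta_j+x_j^\top\Sigma\nu$ plus an extreme value error, where $\delta_j=x_j^\top\theta_1+\xi_j$, $x_0=0$, and
$\delta_0=0$. The vector $\theta_2$ lists the entries of $\Sigma$ that are not restricted to zero, and
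$\theta=(\theta_1^\top,\theta_2^\top)^\top\in\Theta\subset\mathbb R^d$. Tastes follow a distribution $P_O$ that may
depend measurably on the market, as it does when $\nu$ includes local demographics.

Mean utilities lie in $\cD:=\{u\in\mathbb R^{J+1}:u_0=0\}$. For $u\in\mathbb R^{J+1}$, write
\[
  [u]:=u-u_0\mathbf 1,\qquad \osc{u}:=\max_ju_j-\min_ju_j,\qquad Z^\top u:=\sum_{j=1}^Jz_ju_j .
\]
On $\cD$, the oscillation is a norm and $\|u\|_\infty\le\osc u\le2\|u\|_\infty$. Logarithms and ratios of vectors are
taken coordinatewise, and $Pf:=\int f\,dP$. Choice probabilities and shares under a taste distribution $P$ are
\[
  \sigma_j(\delta,\theta_2,\nu):=\frac{\exp(\delta_j+x_j^\top\Sigma\nu)}{\sum_{k=0}^J\exp(\delta_k+x_k^\top\Sigma\nu)},
  \qquad s(\delta,\theta_2;P):=P\sigma(\delta,\theta_2,\cdot).
\]
A \emph{logit evaluation} is one computation of the vector $\sigma$.

Let $\delta(O,\theta_2;P)\in\cD$ be the solution of $s(\delta,\theta_2;P)=S$ \citep{berry1994}, and let
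\[
  g(O;\theta,P):=Z^\top\delta(O,\theta_2;P)-Z^\top X\theta_1 .
\]
We omit the argument $P$ when $P=P_O$. The true parameter satisfies $\bar m(\theta^\ast)=0$, where
$\bar m(\theta):=E\,g(O;\theta)$. For a weighting matrix $W$, define
\begin{gather*}
  G^\ast:=E\,\nabla_\theta g(O;\theta^\ast),\qquad \Omega:=\Var g(O;\theta^\ast),\\
  A^\ast:=(G^{\ast\top}WG^\ast)^{-1}G^{\ast\top}W,\qquad \Sigma_\theta:=A^\ast\Omega A^{\ast\top}.
\end{gather*}

The first-order effect of one draw on the mean utilities is the vector $\phi(\nu)\in\cD$ with inside coordinates
\begin{equation}\label{eq:phi}
  -\bigl(\partial s/\partial\delta^\top\bigr)^{-1}\{\sigma(\delta,\theta_2,\nu)-S\},
\end{equation}
where all terms are restricted to the inside goods and evaluated at $\delta=\delta(O,\theta_2)$ and $P=P_O$. At
$\theta=\theta^\ast$, set
\[
  \psi(O,\nu):=Z^\top\phi(\nu),\qquad \Psi:=E\,P_O(\psi\psi^\top).
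\]

\subsection{The SNFP Estimator}

SNFP uses the first $T_0$ of the markets $O_1,\dots,O_T$ to compute a pilot estimate $\hat\theta_{T_0}$ and an
estimate $\hat A$ of $A^\ast$. Starting from $\theta_{T_0}=\hat\theta_{T_0}$, it iterates
\begin{equation}\label{eq:outer}
  \theta_t=\Pi_\Theta\bigl\{\theta_{t-1}-\gamma_t\hat A\,\hat g_t(\theta_{t-1})\bigr\},\qquad
  \hat g_t(\theta):=Z_t^\top\hat\delta_t(\theta_2)-Z_t^\top X_t\theta_1,
\end{equation}
where $\Pi_\Theta$ is the Euclidean projection, and it reports the average of the iterates. LSSZ take
$\hat\delta_t(\theta_2)=\delta(O_t,\theta_2;P_t^R)$, where $P_t^R$ is the empirical measure of $R$ independent draws
from $N(0,I)$. Their Corollary~1 states that the average has the limit distribution $N(0,\Sigma_\theta)$
under~\eqref{eq:old-rate} and their Assumptions~1--7.

\section{The Unbiased SNFP Algorithm}\label{sec:algorithm}

This section constructs the $\hat\delta_t$ that we use in~\eqref{eq:outer}. Fix a market and a value of $\theta_2$,
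and consider the map
\begin{equation}\label{eq:map}
  \cC_P(\delta):=\bigl[\delta+\log S-\log s(\delta,\theta_2;P)\bigr],\qquad\delta\in\cD .
\end{equation}
This is the BLP contraction with the outside-share term of \citet{fukasawa2024}, and it is a form of Sinkhorn's
algorithm \citep[see][]{qu2023}. Let $\dl:=[\log S]$ be the plain logit inverse.

The scheme has two tuning constants, an integer base level $L\ge0$ and a number $\alpha\in(0,1]$. Set $M:=L^3+1$. A
\emph{run at level $\ell$} takes $\ell^2$ warm-up steps and then averages over $M$ more:
\begin{equation}\label{eq:run}
  \delta^{(-\ell^2)}:=\dl,\qquad
  \delta^{(i)}:=\cC_{\hat P_i}(\delta^{(i-1)})\quad(-\ell^2<i\le M),\qquad
  Y_\ell:=\frac1M\sum_{i=1}^M\delta^{(i)} .
\end{equation}
Here $\hat P_i$ is the empirical measure of a new batch of $2^\ell$ draws from $P_O$. The chain is the randomized
Sinkhorn iteration discussed by \citet{mensch2020}. Its output $Y_\ell$ has a bias of order $2^{-\ell}$.

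To measure how the bias changes between levels, we accompany a run at level $\ell\ge1$ with two runs at level
$\ell-1$. They start from $\dl$ at step $-(\ell-1)^2$. From then on, one uses the first half of each batch of the
level-$\ell$ run and the other uses the second half. With their outputs denoted $Y_{\ell-1}'$ and $Y_{\ell-1}''$, let
\begin{equation}\label{eq:Delta}
  \Delta_\ell:=Y_\ell-\tfrac12\bigl(Y_{\ell-1}'+Y_{\ell-1}''\bigr).
\end{equation}
Finally, let the random level $\kappa$ equal $\ell$ with probability $p_\ell:=\alpha2^{L-3\ell/2}$ for each $\ell>L$.
These probabilities sum to less than one, and we set $\kappa=0$ otherwise. The unbiased inversion is
\begin{equation}\label{eq:unbiased}
  \hat\delta:=Y_L+U,\qquad
  U:=\begin{cases}\Delta_\kappa/p_\kappa,&\kappa>L,\\ 0,&\kappa=0,\end{cases}
\end{equation}
where $Y_L$ and $\Delta_\kappa$ use separate draws.

We insert~\eqref{eq:unbiased} into~\eqref{eq:outer} and leave the first $T_0$ online iterates out of the average.
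With $n:=T-2T_0$, the estimator and its variance estimate are
\begin{equation}\label{eq:estimator}
  \bar\theta_T:=\frac1n\sum_{t=2T_0+1}^T\theta_t,\qquad
  \hat V_T:=\hat A\Bigl\{\frac1n\sum_{t=2T_0+1}^T\hat g_t(\theta_{t-1})\hat g_t(\theta_{t-1})^\top\Bigr\}\hat A^\top .
\end{equation}
Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{Unbiased SNFP}\label{alg}
\DontPrintSemicolon
\KwIn{markets $O_1,\dots,O_T$; pilot size $T_0$; step sizes $\gamma_t$; constants $L$ and $\alpha$}
Compute $\hat\theta_{T_0}$ and $\hat A$ from the first $T_0$ markets, and set
$\theta_{T_0}\leftarrow\hat\theta_{T_0}$\;
\For{$t=T_0+1,\dots,T$}{
  Compute $Y_L$ for market $t$ at $\theta_{t-1}$ by~\eqref{eq:run}, and set $\hat\delta_t\leftarrow Y_L$\;
  Draw the level $\kappa$\;
  \If{$\kappa>L$}{Compute $\Delta_\kappa$ by~\eqref{eq:Delta}, and set
  $\hat\delta_t\leftarrow\hat\delta_t+\Delta_\kappa/p_\kappa$\;}
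  Update $\theta_t$ by~\eqref{eq:outer}\;
  \If{$t>2T_0$}{Add market $t$ to the two sums in~\eqref{eq:estimator}\;}
}
\Return $\bar\theta_T$ and $\hat V_T$\;
\end{algorithm}

\subsection*{Implementation Details}

The expected number of draws per market is
\begin{equation}\label{eq:R}
  R=2^L\Bigl\{L^2+M+\alpha\sum_{\ell>L}2^{-\ell/2}(\ell^2+M)\Bigr\}.
\end{equation}
At $L=0$ this is about $1+50.5\,\alpha$, so any budget above one draw per market can be met. We hold $\alpha$ fixed
throughout, so that $R\to\infty$ if and only if $L\to\infty$. A draw enters one logit evaluation in $Y_L$ and at most
two in $\Delta_\kappa$. The expected number of evaluations is therefore at most $2R$, and it is $R\{1+o(1)\}$ for
large $L$. The whole inversion thus costs about as much as one iteration of the conventional inner loop with $R$
draws.

Simulated shares can be accumulated one draw at a time, and the three runs in~\eqref{eq:Delta} can advance together.
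Besides the data of the current market, the inner loop therefore stores $O(J)$ numbers at every level. It uses no
Jacobian and no convergence tolerance. The realized number of draws in a market has infinite variance, so a few
markets take much longer than the rest. For fixed $L$, its average over markets converges to $R$ by the law of large
numbers.

\section{Asymptotic Theory}\label{sec:theory}

Section~\ref{sec:large} gives the limit distribution of unbiased SNFP. Section~\ref{sec:lower} compares it with the
best that any procedure based on draws can achieve, and Section~\ref{sec:known} treats a known taste distribution.

\subsection{Large-Sample Properties of Unbiased SNFP}\label{sec:large}

We list the assumptions and then compare them with those of LSSZ. Let $\zeta:=\sum_{j=1}^J\|z_j\|$.

\begin{assum}[Sampling]\label{a:sampling}
The markets $O_t$ are i.i.d. Given the markets, all draws are independent, and those for market $t$ have distribution
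$P_{O_t}$. The random levels are independent of each other, of the markets, and of the draws.
\end{assum}

\begin{assum}[Parameter space and rank]\label{a:param}
The set $\Theta$ is compact and convex, with $\theta^\ast$ in its interior and $\bar m(\theta^\ast)=0$. The matrix
$G^\ast$ has rank $d$, and $W$ is symmetric and positive definite.
\end{assum}

\begin{assum}[Step sizes and pilot size]\label{a:rates}
We have $\gamma_t=\gamma_0t^{-a}$ for some $\gamma_0>0$ and $a\in(1/2,1)$. Moreover, $T_0\to\infty$ and $T_0=o(T)$.
\end{assum}

\begin{assum}[Markets]\label{a:markets}
(i) Almost surely, $S_j>0$ and $\|x_j\|\le C_0$ for all $j$.
(ii) For every $c>0$ there is a constant $C(c)$ with $P_Oe^{c\|\nu\|}\le C(c)$ almost surely.
(iii) $E\zeta^2<\infty$ and $E\|g(O;\theta^\ast)\|^2<\infty$.
\end{assum}

\begin{assum}[Pilot]\label{a:pilot}
The estimates $\hat\theta_{T_0}\in\Theta$ and $\hat A$ depend only on the first $T_0$ markets and on the simulation
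carried out for them, and $(\hat\theta_{T_0},\hat A)\pto(\theta^\ast,A^\ast)$.
\end{assum}

Assumptions~\ref{a:sampling}--\ref{a:markets} ask no more of the model than Assumptions~1--5 of LSSZ, and
Assumption~\ref{a:pilot} is the conclusion they draw from their Assumption~7. There is no counterpart of their drift
condition (Assumption~6). The online phase starts near $\theta^\ast$ with small steps, and we show that with
probability tending to one it never leaves a neighborhood in which the drift follows from $A^\ast G^\ast=I_d$. Global
identification matters only for the pilot. Appendix~\ref{app:pilot} constructs a pilot of negligible cost whenever
$\theta^\ast$ is the only zero of $\bar m$. The existence of $G^\ast$ and $\Psi$ follows from
Assumption~\ref{a:markets}, as shown in Appendix~\ref{app:lemmas}.

Our first result concerns a single market.

\begin{theorem}[Unbiased inversion]\label{thm:inversion}
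Let Assumptions~\ref{a:sampling} and~\ref{a:markets}(i)--(ii) hold, and let $\Theta$ be compact. There is a constant
$C$, depending only on $C_0$, $C(\cdot)$, $\Theta$, and $\alpha$, such that for almost every market, every
$\theta\in\Theta$, and every $L\ge0$:
\begin{enumerate}
\item[(i)] $E(\hat\delta\mid O)=\delta(O,\theta_2)$.
\item[(ii)] $E\bigl(\osc{\hat\delta-\delta(O,\theta_2)}^{5/2}\mid O\bigr)\le CR^{-5/4}$.
\item[(iii)] $\max_{j,k}\bigl|R\Cov(\hat\delta_j,\hat\delta_k\mid O)-P_O(\phi_j\phi_k)\bigr|\le C/(L+1)$.
\end{enumerate}
\end{theorem}

The constant does not involve $J$ or the shares, which is why we need no bounds on them. Let
$\Psi_L:=E\Var(Z^\top\hat\delta\mid O)$, evaluated at $\theta^\ast$. The next theorem is our main result.

\begin{theorem}[Asymptotic normality without a rate condition]\label{thm:main}
Under Assumptions~\ref{a:sampling}--\ref{a:pilot}, the output of Algorithm~\ref{alg} satisfies the following as
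$T\to\infty$.
\begin{enumerate}
\item[(i)] If $R$ is fixed, then
\[
  \sqrt T(\bar\theta_T-\theta^\ast)\dto N\bigl(0,\ \Sigma_\theta+A^\ast\Psi_LA^{\ast\top}\bigr).
\]
Moreover, $\|R\Psi_L-\Psi\|\le C/(L+1)$ with $C$ independent of $L$.
\item[(ii)] If $R=R(T)\to\infty$ at any rate, then $\sqrt T(\bar\theta_T-\theta^\ast)\dto N(0,\Sigma_\theta)$.
\item[(iii)] In both cases, $\hat V_T$ converges in probability to the limiting variance.
\end{enumerate}
\end{theorem}

Part~(ii) delivers the conclusion of LSSZ with, for example, $O(T\log\log T)$ expected logit evaluations in place of
more than $T^{3/2}$. Parts~(i) and~(iii) show that the choice of $R$ affects the length of confidence intervals but
not their asymptotic coverage. The same lemmas also strengthen the result for the original inner loop.

\begin{corollary}[The original inner loop]\label{cor:original}
Let Assumptions~\ref{a:sampling}--\ref{a:pilot} hold. In~\eqref{eq:outer} and~\eqref{eq:estimator}, take
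$\hat\delta_t(\theta_2)=\delta(O_t,\theta_2;P_t^R)$, where $P_t^R$ is the empirical measure of $R$ draws from
$P_{O_t}$. If $\sqrt T/R\to0$, then $\sqrt T(\bar\theta_T-\theta^\ast)\dto N(0,\Sigma_\theta)$ and
$\hat V_T\pto\Sigma_\theta$.
\end{corollary}

\begin{remark}
Our argument departs from that of LSSZ at two further points. First, we average from $2T_0+1$. In the linearized
recursion, averaging from $T_0+1$ leaves a term of order $T_0^aT^{-1/2}\|\hat\theta_{T_0}-\theta^\ast\|$ in the scaled
error, and consistency of the pilot with $T_0=o(T)$ does not make this term vanish. Second, their Lemma~1 bounds the
simulated moment over all realizations of the draws. We use moment bounds instead, because normal draws are
unbounded. With a single draw, for instance, the inverse is $\log(S_j/S_0)-x_j^\top\Sigma\nu$.
\end{remark}

\subsection{A Lower Bound on the Cost of Simulation}\label{sec:lower}

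A \emph{procedure} observes all $T$ markets and then requests draws one at a time. Each request names a market $t$,
chosen on the basis of everything seen so far, and returns an independent draw from $P_{O_t}$. The procedure may
randomize, and it may store and reuse draws freely. It stops almost surely, having made $N_t$ requests for market
$t$, and reports $\hat\theta$.

We require it to remain valid under small changes in the distributions of markets and tastes. Let $F$ be the
distribution of $O$. A \emph{local path} is a sequence
\[
  dF_T=\Bigl(1+\frac{f_T(O)}{\sqrt T}\Bigr)dF,\qquad
  dP_{T,O}=\Bigl(1+\frac{h(O,\nu)}{\sqrt T}\Bigr)dP_O,\qquad
  \theta^\ast_T=\theta^\ast+\frac v{\sqrt T},
\]
where $f_T$ and $h$ are uniformly bounded, $Ef_T=0$, $P_Oh(O,\cdot)=0$, and the model remains correct, in the sense
that $\int g(O;\theta^\ast_T,P_{T,O})\,dF_T=0$ for all large $T$. A procedure is \emph{regular with variance $V$} if
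$\sqrt T(\hat\theta-\theta^\ast_T)\dto N(0,V)$ along every local path.

\begin{theorem}[Information bound]\label{thm:lower}
Let the markets be i.i.d., let Assumptions~\ref{a:param} and~\ref{a:markets} hold, let $\Omega$ be nonsingular, and
let $R\in(0,\infty)$.
\begin{enumerate}
\item[(i)] Suppose that a procedure is regular with variance $V$ and that $E(N_t\mid O_t)\le R_{t,T}$, for constants
with $\limsup_TT^{-1}\sum_tR_{t,T}\le R$. Then
\[
  V\succeq V_R:=\bigl\{G^{\ast\top}(\Omega+\Psi/R)^{-1}G^\ast\bigr\}^{-1}.
\]
\item[(ii)] Suppose that $P_O=P$ in all markets. Require regularity only along paths in which $h$ does not depend on
$O$, and require only that $\limsup_TT^{-1}\sum_tEN_t\le R$. Then the bound holds with $\Psi$ replaced by
$\Omega_\nu:=P(\bar\psi\bar\psi^\top)$, where $\bar\psi(\nu):=E\psi(O,\nu)$.
\item[(iii)] In the setting of (ii), let $P=N(0,I)$ and let the true $\Sigma$ be nonzero. Any procedure that is
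regular with the efficient variance $(G^{\ast\top}\Omega^{-1}G^\ast)^{-1}$ has $T^{-1}\sum_tEN_t\to\infty$.
\end{enumerate}
\end{theorem}

As $R\to\infty$, the bound reduces to that of \citet{chamberlain1987}. The matrix $\Omega_\nu$ is the one in the
shared-draw theorem of LSSZ. Part~(iii) shows that the condition in Theorem~\ref{thm:main}(ii) cannot be weakened
within this class of procedures, even at the model studied by LSSZ. The bound in part~(i) is attained to first order
in $1/R$.

\begin{corollary}[Optimal variance inflation]\label{cor:optimal}
Let Assumptions~\ref{a:sampling}--\ref{a:pilot} hold with $W=\Omega^{-1}$. Suppose that the numbers of pilot draws
are chosen independently of the data and the draws, with expected total $o(T)$. For each fixed $L$, unbiased SNFP is
regular and meets the budget of Theorem~\ref{thm:lower}(i) with $R$ given by~\eqref{eq:R}. Its variance $V$ satisfies
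\[
  \|V-V_R\|\le\frac{C}{R(L+1)},\qquad\text{while}\qquad
  V_R=\Sigma_\theta+\frac{A^\ast\Psi A^{\ast\top}}R+O(R^{-2}).
\]
\end{corollary}

\subsection{A Known Taste Distribution}\label{sec:known}

Theorem~\ref{thm:lower} does not cover procedures that are tailored to one known taste distribution. Under the
conditions of LSSZ, such a procedure can skip simulation in most markets. The construction combines
Theorem~\ref{thm:inversion} with stratified sampling \citep{haber1966} and uses a table of approximate inverses as a
control variate.

\begin{theorem}[A vanishing number of draws per market]\label{thm:known}
In addition to Assumptions~\ref{a:sampling}--\ref{a:pilot}, suppose that $P_O=N(0,I)$, $J\le\bar J$, and
$\min_{j\ge0}S_j\ge\underline s>0$.
\begin{enumerate}
\item[(i)] For every $\eta\in(0,1)$ there is a randomized inversion $\check\delta$ that uses one lookup in a finite,
data-independent table and at most $\eta$ draws in expectation, each evaluated at most twice, such that for all
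$\theta\in\Theta$,
\[
  E(\check\delta\mid O)=\delta(O,\theta_2),\qquad
  E\bigl(\osc{\check\delta-\delta(O,\theta_2)}^2\mid O\bigr)\le\eta .
\]
\item[(ii)] If $\check\delta$ is used in~\eqref{eq:outer} with any $\eta=\eta_T\to0$, then
$\sqrt T(\bar\theta_T-\theta^\ast)\dto N(0,\Sigma_\theta)$ and $\hat V_T\pto\Sigma_\theta$. The online phase makes
$o(T)$ logit evaluations in expectation.
\end{enumerate}
\end{theorem}

Letting $\eta_T$ decrease slowly makes the size of the table, and the cost of computing it, grow arbitrarily slowly in
$T$. The size is nevertheless exponential in the dimension of $(X,S,\theta_2)$. Theorem~\ref{thm:known} therefore
serves to mark the scope of the lower bound, and Algorithm~\ref{alg} is the procedure we propose.

\section{Conclusion}\label{sec:conclusion}

The requirement that simulation draws outgrow $\sqrt T$ comes from inverting a fixed simulated share function. With an
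unbiased inversion, valid $\sqrt T$ inference in the BLP model needs only a bounded expected number of draws per
market, and the GMM limit needs only that this number diverge. For procedures that rely on draws, the latter condition
is necessary for efficiency, and the variance inflation of unbiased SNFP matches the bound for market-specific taste
distributions to first order.

Two questions remain open. Our constants increase quickly with the dispersion of tastes, and the best choice of $L$
and $\alpha$ at realistic sample sizes calls for numerical study. We also do not know whether the bound $V_R$ can be
attained exactly at a fixed $R$ with $O(T)$ work.

\clearpage
\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Notation and Preliminary Lemmas}\label{app:lemmas}

Lemmas~\ref{lem:contraction}--\ref{lem:smooth} concern one market satisfying Assumption~\ref{a:markets}(i)--(ii) and
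one $\theta\in\Theta$. They treat the exact map, one simulated step, a full run, and perturbations of the model.
Expectations in these lemmas are over the draws. Lemma~\ref{lem:outer} treats the outer recursion.

The constant $C$ may change between occurrences. In Lemmas~\ref{lem:contraction}--\ref{lem:smooth} it depends only on
$C_0$, $C(\cdot)$, $\Theta$, and the moment order $q$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm, and for
a random element of $\cD$ it is the $L^q$ norm of the oscillation.

Let $\omega(\nu):=C_0\max\{1,\sup_\Theta\|\theta\|\}\,\|\nu\|$, so that
$|x_j^\top\Sigma\nu|\le C_0\|\Sigma\nu\|\le\omega$. For a probability measure $P$, put $K_P:=Pe^{2\omega}$. Choose
$\bar K\ge2$ with $K_{P_O}\le\bar K$ almost surely, and set $\rho:=1-\bar K^{-3}$. For $\delta\in\cD$, let
$\pi_j:=e^{\delta_j}/\sum_ke^{\delta_k}$ and $D(\nu):=\sum_k\pi_ke^{x_k^\top\Sigma\nu}$. Then
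$e^{-\omega}\le D\le e^\omega$ and $\sigma_j/\pi_j=e^{x_j^\top\Sigma\nu}/D$. Together with Jensen's inequality, this
gives
\begin{equation}\label{eq:ratio}
  e^{-2\omega}\le\sigma_j/\pi_j\le e^{2\omega},\qquad K_P^{-1}\le s_j(\delta,\theta_2;P)/\pi_j\le K_P .
\end{equation}
Since $[\log\pi]=\delta$, we also have
\begin{equation}\label{eq:map2}
  \cC_P(\delta)=\dl-\bigl[\log P(\sigma/\pi)\bigr].
\end{equation}

Geometric convergence of Sinkhorn's algorithm is classical \citep{fl1989} and is known for unbounded kernels with
light tails \citep{eckstein2023}. The first lemma gives the explicit form that we need. Define the stochastic matrix
$Q_P(\delta)$ by $Q_P(\delta)_{jk}:=P(\sigma_j\sigma_k)/P\sigma_j$ for $0\le j,k\le J$.

\begin{lemma}[Uniform contraction]\label{lem:contraction}
Let $P$ be any probability measure with $K_P<\infty$.
\begin{enumerate}
\item[(i)] The derivative of $\cC_P$ at $\delta$ is $u\mapsto[Q_P(\delta)u]$, and
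$\osc{Q_P(\delta)u}\le(1-K_P^{-3})\osc u$.
\item[(ii)] The map $\cC_P$ has a unique fixed point. It is the unique solution $\delta(O,\theta_2;P)$ of the share
equations, and $\osc{\delta(O,\theta_2;P)-\dl}\le2\log K_P$.
\item[(iii)] For all $\delta,u\in\cD$, we have
$\osc{\cC_P(\delta+u)-\cC_P(\delta)-Q_P(\delta)u}\le\osc u^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Differentiation gives $\partial\log s/\partial\delta^\top=I-Q_P(\delta)$. By~\eqref{eq:ratio} and Jensen's
inequality, $Q_P(\delta)_{jk}\ge\pi_kPe^{-4\omega}/K_P\ge\pi_kK_P^{-3}$. Hence
$Q_P(\delta)=K_P^{-3}\mathbf 1\pi^\top+(1-K_P^{-3})\tilde Q$ for a stochastic matrix $\tilde Q$. The first term maps
$u$ to a constant vector, and $\tilde Q$ does not increase the oscillation.

(ii) By (i), $\cC_P$ is a contraction of $\cD$. A point is fixed if and only if $S/s$ is a constant vector, and the
constant must be one because both vectors sum to one. The bound follows from~\eqref{eq:ratio} and~\eqref{eq:map2}.

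(iii) Let $\Lambda(\lambda,\nu):=\log\sum_k\exp(\delta_k+\lambda u_k+x_k^\top\Sigma\nu)$. Coordinate $j$ of
$\delta+\lambda u-\log s(\delta+\lambda u,\theta_2;P)$ equals $-\log P\exp\{x_j^\top\Sigma\nu-\Lambda(\lambda,\nu)\}$.
Its second derivative in $\lambda$ is $E_j\Lambda''-\Var_j\Lambda'$, with moments taken under the probability measure
proportional to $\sigma_j\,dP$. Now $\Lambda'$ and $\Lambda''$ are the mean and variance of the coordinates of $u$
under the weights $\sigma_k$. Thus $E_j\Lambda''$ and $\Var_j\Lambda'$ both lie between $0$ and $\osc u^2/4$. The
Taylor remainder is therefore at most $\osc u^2/8$ in absolute value in each coordinate.
\end{proof}

From now on, $P=P_O$ and $\delta^\ast:=\delta(O,\theta_2)$, and $Q$ denotes the operator
$u\mapsto[Q_P(\delta^\ast)u]$ on $\cD$. Its norm is at most $\rho$, so $(I-Q)^{-1}$ has norm at most $\bar K^3$. We
claim that
\begin{equation}\label{eq:phi2}
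  \phi(\nu)=-(I-Q)^{-1}\bigl[\sigma(\delta^\ast,\theta_2,\nu)/S\bigr],\qquad P\phi=0,\qquad
  \osc{\phi(\nu)}\le Ce^{2\omega}.
\end{equation}
To see this, let $u$ be the right side of the first equation. Then
$\{I-Q_P(\delta^\ast)\}u=\mathbf 1-\sigma/S+c\mathbf 1$ for some scalar $c$. Multiplying by $S^\top$ and using
$S^\top Q_P(\delta^\ast)=S^\top$ gives $c=0$. Multiplying by $\mathrm{diag}(S)$ then gives
$(\partial s/\partial\delta^\top)u=S-\sigma$. The inside block of this Jacobian is strictly diagonally dominant and
hence invertible, which yields~\eqref{eq:phi}. The other two claims follow from $[\mathbf 1]=0$ and~\eqref{eq:ratio}.

The next lemma uses the square function inequality for martingales in a Hilbert space \citep{burkholder1988}. Combined
with Minkowski's inequality, it states that i.i.d.\ centered elements $\Upsilon_r$ of any Hilbert space satisfy
\begin{equation}\label{eq:burkholder}
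  \Bigl(E\Bigl\|\frac1N\sum_{r=1}^N\Upsilon_r\Bigr\|^q\Bigr)^{1/q}
  \le\frac{q-1}{\sqrt N}\bigl(E\|\Upsilon_1\|^q\bigr)^{1/q},\qquad q\ge2 .
\end{equation}

\begin{lemma}[One simulated step]\label{lem:step}
Let $\hat P$ be the empirical measure of $N\ge1$ draws from $P$, and let $q\ge2$.
\begin{enumerate}
\item[(i)] We have $\|K_{\hat P}\|_q\le C$, and $\|\cC_{\hat P}(\delta)-\cC_P(\delta)\|_q\le CN^{-1/2}$ for each
$\delta\in\cD$.
\item[(ii)] Let $\epsilon:=-[s(\delta^\ast,\theta_2;\hat P)/S]$, which is linear in $\hat P$ and has mean zero. There
is a random variable $\chi$ with $\|\chi\|_q\le CN^{-1/2}$ such that $\osc\epsilon\le\chi$ and, for all $u\in\cD$
simultaneously,
\[
  \osc{\cC_{\hat P}(\delta^\ast+u)-\delta^\ast-Qu-\epsilon}\le\osc u^2+\chi^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\hat K:=K_{\hat P}$ follows from Minkowski's inequality. Fix $\delta$ and define
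\[
  \Xi:=\max_{j,k}\frac{|(\hat P-P)(\sigma_j\sigma_k)|}{\pi_j\pi_k},\qquad \chi:=3\bar K^2\hat K\,\Xi .
\]
We first bound $\Xi$ independently of $J$. Expanding the exponential in tensor powers,
\[
  \frac{\sigma_j\sigma_k}{\pi_j\pi_k}
  =\sum_{m\ge0}\frac1{m!}\bigl\langle(x_j+x_k)^{\otimes m},\,D^{-2}(\Sigma\nu)^{\otimes m}\bigr\rangle .
\]
The series is dominated by $e^{4\omega}$, so it can be integrated term by term, and
\[
  \Xi\le\sum_{m\ge0}\frac{(2C_0)^m}{m!}\bigl\|(\hat P-P)\{D^{-2}(\Sigma\nu)^{\otimes m}\}\bigr\| .
\]
Moreover, $D^{-2}(2C_0\|\Sigma\nu\|)^m/m!\le e^{2\omega}(2\omega)^m/m!\le2^{-m}e^{6\omega}$.
Applying~\eqref{eq:burkholder} to each term gives $\|\Xi\|_q\le CN^{-1/2}$ for every $q$. The Cauchy--Schwarz
inequality gives the same bound for $\chi$.

(i) Write $s$ and $\hat s$ for the shares at $\delta$ under $P$ and $\hat P$. Since
$\sigma_j=\sum_k\sigma_j\sigma_k$, we have $|\hat s_j-s_j|\le\Xi\pi_j$. By~\eqref{eq:ratio},
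$\min\{s_j,\hat s_j\}\ge\pi_j/(\bar K\hat K)$. Hence $|\log\hat s_j-\log s_j|\le\bar K\hat K\Xi$, and
$\osc{\cC_{\hat P}(\delta)-\cC_P(\delta)}\le\chi$.

(ii) Take $\delta=\delta^\ast$ and $y:=\hat s/S$. Then $|y_j-1|\le\bar K\Xi$ and $y_j\ge1/(\bar K\hat K)$. In
particular, $\osc\epsilon\le\chi$. Since $\cC_{\hat P}(\delta^\ast)-\delta^\ast=-[\log y]$ and
$0\le y_j-1-\log y_j\le(y_j-1)^2/y_j$,
\[
  \osc{\cC_{\hat P}(\delta^\ast)-\delta^\ast-\epsilon}\le\bar K^3\hat K\Xi^2 .
\]
Next,
\[
  Q_{\hat P}(\delta^\ast)_{jk}-Q_P(\delta^\ast)_{jk}
  =\frac{(\hat P-P)(\sigma_j\sigma_k)}{\hat s_j}+Q_P(\delta^\ast)_{jk}\frac{S_j-\hat s_j}{\hat s_j}.
\]
The absolute values in each row of this matrix sum to at most $2\hat K\Xi$, so
$\osc{Q_{\hat P}(\delta^\ast)u-Qu}\le4\hat K\Xi\osc u$. By Lemma~\ref{lem:contraction}(iii) applied to $\hat P$, the
quantity to be bounded is at most
\[
  \tfrac14\osc u^2+4\hat K\Xi\osc u+\bar K^3\hat K\Xi^2
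  \le\tfrac34\osc u^2+(8\hat K^2+\bar K^3\hat K)\Xi^2\le\osc u^2+\chi^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Runs]\label{lem:runs}
Let $q\ge2$, and let $\bar\phi$ be the average of $\phi$ over the $2^\ell M$ draws used in steps $1,\dots,M$ of a run
at level $\ell$. Uniformly in $\ell\ge0$ and $M\ge1$:
\begin{enumerate}
\item[(i)] $\osc{EY_\ell-\delta^\ast}\le C2^{-\ell}$.
\item[(ii)] $\|\Delta_\ell\|_q\le C2^{-\ell}$ for $\ell\ge1$.
\item[(iii)] $\|Y_\ell-\delta^\ast-\bar\phi\|_q\le C(2^{-\ell}+2^{-\ell/2}/M)$ and
$\|\bar\phi\|_q\le C(2^\ell M)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use the bound $\rho^{\ell^2}\le C2^{-\ell}$. Let $e^{(i)}:=\delta^{(i)}-\delta^\ast$. Batch $i$ is
independent of $\delta^{(i-1)}$, so Lemma~\ref{lem:contraction}(i) and Lemma~\ref{lem:step}(i) give
$\|e^{(i)}\|_q\le\rho\|e^{(i-1)}\|_q+C2^{-\ell/2}$. The initial error is at most $2\log\bar K$. Hence, for every
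$q\ge2$,
\begin{equation}\label{eq:chain-rate}
  \|e^{(i)}\|_q\le C\bigl(\rho^{i+\ell^2}+2^{-\ell/2}\bigr).
\end{equation}
Let $\epsilon_i$ be the linear term of Lemma~\ref{lem:step}(ii) for batch $i$. That lemma and~\eqref{eq:chain-rate},
both at order $2q$, yield
\begin{equation}\label{eq:chain-lin}
  e^{(i)}=Qe^{(i-1)}+\epsilon_i+r_i,\qquad \|r_i\|_q\le C\bigl(\rho^{2(i+\ell^2)}+2^{-\ell}\bigr).
\end{equation}
Iterate~\eqref{eq:chain-lin}. The initial error and the remainders contribute at most
$C(\rho^{i+\ell^2}+2^{-\ell})$ to $\|e^{(i)}\|_q$. Averaging over $i=1,\dots,M$ gives
\begin{equation}\label{eq:Y-lin}
  \Bigl\|Y_\ell-\delta^\ast-\frac1M\sum_{i=1}^M\ \sum_{m=1-\ell^2}^iQ^{i-m}\epsilon_m\Bigr\|_q\le C2^{-\ell}.
\end{equation}

Part~(i) follows from~\eqref{eq:Y-lin}, because $Q$ is nonrandom and $E\epsilon_m=0$.

For (ii), apply~\eqref{eq:Y-lin} to each of the three runs in~\eqref{eq:Delta}. For $m>-(\ell-1)^2$, the term
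$\epsilon_m$ of the full batch is the average of the terms of its two halves, so these terms cancel in $\Delta_\ell$.
The terms with $m\le-(\ell-1)^2$ have total $L^q$ norm at most $C\rho^{(\ell-1)^2}\le C2^{-\ell}$.

For (iii), average~\eqref{eq:chain-lin} over $i=1,\dots,M$ to obtain
\[
  (I-Q)(Y_\ell-\delta^\ast)=\frac1M\sum_{i=1}^M\epsilon_i+\frac1M\sum_{i=1}^Mr_i+\frac{Q(e^{(0)}-e^{(M)})}M .
\]
By~\eqref{eq:phi2}, $(I-Q)^{-1}$ maps the first term on the right to $\bar\phi$. The other two terms are bounded
by~\eqref{eq:chain-rate} and~\eqref{eq:chain-lin}. The bound on $\bar\phi$ follows from Lemma~\ref{lem:step}(ii)
applied to the pooled sample of $2^\ell M$ draws.
\end{proof}

\begin{lemma}[Perturbation of the moment]\label{lem:smooth}
Let $\Theta$ be compact and convex. The derivative $\nabla_\theta g(O;\theta)$ exists and has norm at most $C\zeta$.
Let $\theta+\vartheta\in\Theta$ and $dP^\beta:=(1+\beta h)dP$, where $|h|\le1$, $Ph=0$, and $|\beta|\le1/2$. Then
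\[
  \bigl\|g(O;\theta+\vartheta,P^\beta)-g(O;\theta)-\nabla_\theta g(O;\theta)\vartheta-\beta Z^\top P(\phi h)\bigr\|
  \le C\zeta\bigl(\|\vartheta\|^2+\beta^2\bigr).
\]
In particular, $g(O;\cdot)$ is Lipschitz on $\Theta$ with constant $C\zeta$.
\end{lemma}

\begin{proof}
For $u\in\cD$ and $\lambda\in[0,1]$, let $I_j(\lambda)$ be $P^{\lambda\beta}(\sigma_j/\pi_j)$ evaluated at
$(\delta^\ast+\lambda u,\theta_2+\lambda\vartheta_2)$. Put $\varrho:=\osc u+\|\vartheta\|+|\beta|$. We have
\[
  \log(\sigma_j/\pi_j)=x_j^\top\Sigma\nu-\log\sum_ke^{\delta_k+x_k^\top\Sigma\nu}+\log\sum_ke^{\delta_k}.
\]
The exponents are affine in $\lambda$, with slopes at most $(1+\omega)\varrho$ in absolute value. The first two
derivatives of each logarithm are a mean and a variance of these slopes. The first and second derivatives of
$\log(\sigma_j/\pi_j)$ are therefore bounded by $C(1+\omega)\varrho$ and $C(1+\omega)^2\varrho^2$.
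By~\eqref{eq:ratio}, $\sigma_j/\pi_j\le e^{2\omega}$ and $I_j\ge1/(2\bar K)$. It follows that
\begin{equation}\label{eq:logI}
  |(\log I_j)'|\le C\varrho,\qquad|(\log I_j)''|\le C\varrho^2 .
\end{equation}

Let $\tilde\cC$ be the map~\eqref{eq:map} at $(\theta_2+\vartheta_2,P^\beta)$. By~\eqref{eq:map2}
and~\eqref{eq:logI} with $u=0$, we have $\osc{\tilde\cC(\delta^\ast)-\delta^\ast}\le C(\|\vartheta\|+|\beta|)$. Since
$K_{P^\beta}\le2\bar K$, the map $\tilde\cC$ has modulus at most $1-(2\bar K)^{-3}$. Its fixed point $\delta^\ast+u$
thus satisfies $\osc u\le C(\|\vartheta\|+|\beta|)$. Taylor's theorem and~\eqref{eq:logI} at this $u$ give
\[
  u=Qu+B\vartheta_2-\beta\bigl[P(h\sigma)/S\bigr]+r,\qquad\osc r\le C(\|\vartheta\|^2+\beta^2),
\]
where $B$ is the derivative of $\cC_P(\delta^\ast)$ in $\theta_2$ and has norm at most $C$. Solve for $u$
using~\eqref{eq:phi2}. The claim follows because $\|Z^\top w\|\le\zeta\osc w$ for $w\in\cD$ and
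$\|Z^\top X\|\le C_0\zeta$.
\end{proof}

The last lemma adapts the argument of \citet{pj1992} to a stopped recursion and a simulator that may change with $T$.
The induction in Step~2 is that of Lemma~3 of LSSZ.

\begin{lemma}[Linearization without a drift condition]\label{lem:outer}
Let Assumptions~\ref{a:param}--\ref{a:pilot} hold. For each $T$, let the pairs $(O_t,\hat g_t(\cdot))$, $t>T_0$, be
i.i.d.\ and independent of the pilot, and put $u_t(\theta):=\hat g_t(\theta)-g(O_t;\theta)$. Suppose that
\begin{enumerate}
\item[(a)] $b_T:=\sup_\theta\|Eu_t(\theta)\|=o(T^{-1/2})$;
\item[(b)] $\sup_T\sup_\theta E\|u_t(\theta)\|^2<\infty$;
\item[(c)] $\lim_{r\downarrow0}\limsup_T\sup_{\|\theta-\theta^\ast\|\le r}E\|u_t(\theta)-u_t(\theta^\ast)\|^2=0$.
\end{enumerate}
Then the recursion~\eqref{eq:outer} satisfies
\begin{equation}\label{eq:linear}
  \sqrt n(\bar\theta_T-\theta^\ast)=-\frac{A^\ast}{\sqrt n}\sum_{t=2T_0+1}^T\hat g_t(\theta^\ast)+o_p(1),\qquad
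  \frac1n\sum_{t=2T_0+1}^T\|\hat g_t(\theta_{t-1})-\hat g_t(\theta^\ast)\|^2\pto0 .
\end{equation}
If (a) holds and $\sup_\theta E\|u_t(\theta)\|^2\to0$, then
$\sqrt T(\bar\theta_T-\theta^\ast)\dto N(0,\Sigma_\theta)$ and $\hat V_T\pto\Sigma_\theta$.
\end{lemma}

\begin{proof}
Take $T$ large. Let $e_t:=\theta_t-\theta^\ast$, and let $\mathcal F_t$ be generated by the pilot and by the markets
and simulations up to $t$. By Lemma~\ref{lem:smooth} and (b), $E\|\hat g_t(\theta)\|^2\le C$ on $\Theta$ and
$\|\bar m(\theta^\ast+e)-G^\ast e\|\le C\|e\|^2$. Since $A^\ast G^\ast=I_d$, we can choose $r_0>0$ such that the
closed ball of radius $r_0$ around $\theta^\ast$ lies in the interior of $\Theta$ and
\[
  e^\top A\,\bar m(\theta^\ast+e)\ge\tfrac34\|e\|^2\qquad\text{whenever }\|e\|\le r_0\text{ and }\|A-A^\ast\|\le r_0 .
\]
Let $\tau:=T_0$ if $\|\hat A-A^\ast\|>r_0$, and otherwise let $\tau:=\inf\{t\ge T_0:\|e_t\|>r_0\}$. For $t>T_0$, the
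event $\{\tau\ge t\}$ belongs to $\mathcal F_{t-1}$.

\emph{Step 1: Containment.} The projection is nonexpansive. On $\{\tau\ge t\}$, for $T_0<t\le T$,
\begin{align}
  E(\|e_t\|^2\mid\mathcal F_{t-1})
  &\le(1-\tfrac32\gamma_t)\|e_{t-1}\|^2+C\gamma_tb_T\|e_{t-1}\|+C\gamma_t^2\notag\\
  &\le(1-\gamma_t)\|e_{t-1}\|^2+C_1\gamma_t^2,\label{eq:drift}
\end{align}
where the second line uses $b_T^2\le1/T\le C\gamma_t$. Summing up to $\tau\wedge T$ gives
\[
  r_0^2\,\mathbb P(T_0<\tau\le T)\le E\|e_{\tau\wedge T}\|^2\le E\|e_{T_0}\|^2+C_1\sum_{t>T_0}\gamma_t^2\to0,
\]
by bounded convergence and $T_0\to\infty$. Assumption~\ref{a:pilot} gives $\mathbb P(\tau=T_0)\to0$, so
$\mathbb P(\tau>T)\to1$. An active projection would place the iterate on the boundary of $\Theta$. The projection is
therefore never active on $\{\tau>T\}$.

\emph{Step 2: Rate.} Let $v_t:=E(\|e_t\|^2\mathbf 1\{\tau>t\})$. By~\eqref{eq:drift},
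$v_t\le(1-\gamma_t)v_{t-1}+C_1\gamma_t^2$. For $t>T_0$ we have $\gamma_t\le1$ and
$\gamma_{t-1}-\gamma_t\le\gamma_t\gamma_{t-1}/2$, which imply
$(1-\gamma_t)2\gamma_{t-1}+\gamma_t^2\le2\gamma_t$. Induction gives
\[
  v_t\le2C_1\gamma_t+r_0^2\exp\Bigl(-\sum_{s=T_0+1}^t\gamma_s\Bigr).
\]
For $t\ge2T_0$ the sum is at least $\gamma_0t^{1-a}/2$. Hence $v_t\le C\gamma_t$ for $2T_0\le t\le T$.

\emph{Step 3: Remainders.} Sums without limits run over $2T_0<t\le T$. Let
$H_t:=\hat g_t(\theta_{t-1})-\hat g_t(\theta^\ast)$. For any $r>0$, splitting on $\|e_{t-1}\|\le r$ gives
\[
  E\bigl(\|H_t\|^2\mathbf 1\{\tau\ge t\}\bigr)
  \le\sup_{\|\theta-\theta^\ast\|\le r}E\|\hat g_t(\theta)-\hat g_t(\theta^\ast)\|^2+Cv_{t-1}/r^2 .
\]
By (c), Lemma~\ref{lem:smooth}, and Step~2, the left side tends to zero uniformly over $2T_0<t\le T$. With Step~1,
this proves the second claim in~\eqref{eq:linear}. By orthogonality of martingale differences, it also gives
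$\sum\{H_t-E(H_t\mid\mathcal F_{t-1})\}\mathbf 1\{\tau\ge t\}=o_p(\sqrt T)$. Furthermore,
\[
  \|E(H_t\mid\mathcal F_{t-1})-G^\ast e_{t-1}\|\le C\|e_{t-1}\|^2+2b_T .
\]
Restricted to $\{\tau>T\}$, the sum of these bounds has expectation at most $C(T^{1-a}+Tb_T)=o(\sqrt T)$. Therefore
\begin{equation}\label{eq:sum-g}
  \sum\hat g_t(\theta_{t-1})=\sum\hat g_t(\theta^\ast)+G^\ast\sum e_{t-1}+o_p(\sqrt T).
\end{equation}

\emph{Step 4: Summation by parts.} On $\{\tau>T\}$,
\[
  \hat A\sum\hat g_t(\theta_{t-1})=\sum\frac{e_{t-1}-e_t}{\gamma_t}
  =\frac{e_{2T_0}}{\gamma_{2T_0+1}}-\frac{e_T}{\gamma_T}
  +\sum_{t=2T_0+1}^{T-1}e_t\Bigl(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Bigr).
\]
By Step~2, the expected norm of the right side on this event is at most $CT^{a/2}=o(\sqrt T)$. Now
multiply~\eqref{eq:sum-g} by $\hat A$. We have $\hat AG^\ast\pto I_d$, $\sum\hat g_t(\theta^\ast)=O_p(\sqrt T)$, and
$\sum e_t-\sum e_{t-1}=O(1)$. The first claim in~\eqref{eq:linear} follows.

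Finally, suppose that (a) holds and $\sup_\theta E\|u_t(\theta)\|^2\to0$. Then (b) and (c) hold for large $T$, and
both $n^{-1/2}\sum u_t(\theta^\ast)$ and $n^{-1}\sum\|u_t(\theta^\ast)\|^2$ are $o_p(1)$. We may thus replace
$\hat g_t(\theta^\ast)$ by $g(O_t;\theta^\ast)$ in~\eqref{eq:linear}. Since $n/T\to1$, the central limit theorem gives
the limit distribution. The law of large numbers and the Cauchy--Schwarz inequality give the limit of $\hat V_T$.
\end{proof}

\section{Proofs of the Theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:inversion}]
Condition on the market. By Lemma~\ref{lem:runs}(ii),
\begin{equation}\label{eq:U}
  E\osc U^{5/2}=\sum_{\ell>L}p_\ell^{-3/2}E\osc{\Delta_\ell}^{5/2}
  \le C2^{-3L/2}\sum_{\ell>L}2^{9\ell/4-5\ell/2}\le C2^{-7L/4}.
\end{equation}
In particular, $U$ is integrable and $EU=\sum_{\ell>L}E\Delta_\ell$. All levels use the same $M$, and $Y_{\ell-1}'$
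and $Y_{\ell-1}''$ each have the distribution of $Y_{\ell-1}$. The sum therefore telescopes, and
Lemma~\ref{lem:runs}(i) gives $EU=\delta^\ast-EY_L$. This proves (i).

Let $R_0:=2^LM$. From~\eqref{eq:R} and $M=L^3+1$, we have $1\le R/R_0\le1+C/(L+1)$. Let $\bar\phi$ be the average in
Lemma~\ref{lem:runs} for the base run. Part~(iii) of that lemma and~\eqref{eq:U} give
$\|\bar\phi\|_{5/2}\le CR^{-1/2}$ and
\[
  \|\hat\delta-\delta^\ast-\bar\phi\|_{5/2}\le C\bigl(2^{-7L/10}+2^{-L/2}/M\bigr)\le CR^{-1/2}(L+1)^{-3/2}.
\]
These bounds prove (ii). By the Cauchy--Schwarz inequality, they also give
\[
  R\,\bigl|\Cov(\hat\delta_j,\hat\delta_k)-\Cov(\bar\phi_j,\bar\phi_k)\bigr|\le C(L+1)^{-3/2}.
\]
Finally, $R\Cov(\bar\phi_j,\bar\phi_k)=(R/R_0)P(\phi_j\phi_k)$, and $|P(\phi_j\phi_k)|\le C$ by~\eqref{eq:phi2}. This
proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:outer} with $u_t(\theta)=Z_t^\top\{\hat\delta_t(\theta_2)-\delta(O_t,\theta_2)\}$, using the
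same level and draws for all $\theta$. Theorem~\ref{thm:inversion} gives $E\{u_t(\theta)\mid O_t\}=0$ and
$E\|u_t(\theta)\|^2\le CE\zeta^2/R$. If $R\to\infty$, the last statement of the lemma proves (ii) and the
corresponding half of (iii).

Now let $R$ be fixed. Conditions (a) and (b) hold with $b_T=0$. Given the level and the draws,
$\hat\delta_t(\theta_2)$ is obtained by finitely many continuous operations. Together with Lemma~\ref{lem:smooth},
this shows that $u_t(\theta)$ is almost surely continuous in $\theta$. By Theorem~\ref{thm:inversion}(ii), the
variables $\|u_t(\theta)\|^2$ are uniformly integrable given $O_t$. Hence
$E(\|u_t(\theta)-u_t(\theta^\ast)\|^2\mid O_t)\to0$ as $\theta\to\theta^\ast$. This conditional expectation is at most
$C\zeta_t^2$, so dominated convergence gives (c).

The vectors $\hat g_t(\theta^\ast)$ are i.i.d.\ with mean zero. Their variance is $\Omega+\Psi_L$, because
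$u_t(\theta^\ast)$ has mean zero given $O_t$. The limit distribution and the limit of $\hat V_T$ follow
from~\eqref{eq:linear} as at the end of the proof of Lemma~\ref{lem:outer}. Lastly,
\[
  R\Psi_L-\Psi=E\sum_{j,k}z_jz_k^\top\bigl\{R\Cov(\hat\delta_j,\hat\delta_k\mid O)-P_O(\phi_j\phi_k)\bigr\},
\]
which has norm at most $CE\zeta^2/(L+1)$ by Theorem~\ref{thm:inversion}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Condition on the market, and let $\hat P:=P_t^R$ and $e:=\delta(O,\theta_2;\hat P)-\delta^\ast$.
Lemma~\ref{lem:contraction} applied to $\hat P$ gives
$\osc e\le K_{\hat P}^3\osc{\cC_{\hat P}(\delta^\ast)-\delta^\ast}$. Hence $\|e\|_2\le CR^{-1/2}$ by
Lemma~\ref{lem:step}(i) and the Cauchy--Schwarz inequality. Taking $u=e$ in Lemma~\ref{lem:step}(ii) gives
$\osc{(I-Q)e-\epsilon}\le\osc e^2+\chi^2$, so $\osc{Ee}\le C/R$. Thus $b_T$ and $\sup_\theta E\|u_t(\theta)\|^2$ are
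both $O(1/R)$, and the last statement of Lemma~\ref{lem:outer} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a change-of-measure argument of the kind introduced for adaptive sampling by \citet{lr1985}. Let $\mathbb P_0$
and $\mathbb P_1$ be the laws of everything the procedure observes at sample size $T$, under the true model and under
a local path respectively.

\emph{Step 1: An inequality for each path.} Whether a request is made, and for which market, is determined by the
past. The expected number of requests is finite, and each has a bounded log likelihood ratio. The chain rule for
relative entropy therefore gives
\begin{equation}\label{eq:KL}
  \KL(\mathbb P_0\|\mathbb P_1)=T\KL(F\|F_T)+\sum_{t=1}^TE\bigl\{N_t\KL(P_{O_t}\|P_{T,O_t})\bigr\}.
\end{equation}
Expanding the logarithm, $\KL(F\|F_T)=Ef_T^2/(2T)+O(T^{-3/2})$ and
$\KL(P_O\|P_{T,O})=P_Oh^2/(2T)+O(T^{-3/2})$, uniformly in $O$. Under the budget in (i), it follows that
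\[
  2\KL(\mathbb P_0\|\mathbb P_1)\le Ef_T^2+R\,EP_Oh^2+o(1).
\]
By regularity, $\sqrt T(\hat\theta-\theta^\ast)$ converges to $N(0,V)$ under $\mathbb P_0$ and to $N(v,V)$ under
$\mathbb P_1$. Relative entropy does not increase when we pass to a statistic, and it is jointly lower semicontinuous
under weak convergence \citep[Lemma~1.4.3]{de1997}. Hence
\begin{equation}\label{eq:info}
  2\KL\bigl(N(0,V)\,\|\,N(v,V)\bigr)\le\liminf_TEf_T^2+R\,EP_Oh^2 .
\end{equation}

\emph{Step 2: Construction of paths.} Write $g^\circ:=g(O;\theta^\ast)$. Fix $v\in\mathbb R^d$, a bounded $h$ with
$P_Oh=0$, and a bounded centered vector $g^\flat(O)$ for which $E(g^\circ g^{\flat\top})$ is nonsingular. The last
property holds whenever $g^\flat$ is close to $g^\circ$ in $L^2$. Let $g_T:=g(O;\theta_T^\ast,P_{T,O})$ and set
\[
  f_T:=g^{\flat\top}\lambda_T,\qquad\lambda_T:=-\{E(g_Tg^{\flat\top})\}^{-1}\sqrt T\,Eg_T .
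\]
By Lemma~\ref{lem:smooth}, $\lambda_T$ is well defined for large $T$ and converges to
\[
  \lambda:=-\{E(g^\circ g^{\flat\top})\}^{-1}\{G^\ast v+EP_O(\psi h)\}.
\]
By construction $\int g_T\,dF_T=0$, so this is a local path. The left side of~\eqref{eq:info} is thus finite for every
$v$. It follows that $V$ is nonsingular and
\[
  v^\top V^{-1}v\le\lambda^\top E(g^\flat g^{\flat\top})\lambda+R\,EP_Oh^2 .
\]

\emph{Step 3: The least favorable direction.} Let $y:=(\Omega+\Psi/R)^{-1}G^\ast v$. By truncating and recentering,
let $g^\flat\to g^\circ$ and $h\to-\psi^\top y/R$ in $L^2$. Then $G^\ast v+EP_O(\psi h)\to\Omega y$ and
$\lambda\to-y$. In the limit,
\[
  v^\top V^{-1}v\le y^\top(\Omega+\Psi/R)y=v^\top V_R^{-1}v .
\]
Since $v$ is arbitrary, (i) follows.

For (ii), take $h$ independent of $O$. The relative entropy of a draw is then the same in all markets,
so~\eqref{eq:KL} involves only $\sum_tEN_t$. Also $EP(\psi h)=P(\bar\psi h)$. Step~3 applies with
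$y:=(\Omega+\Omega_\nu/R)^{-1}G^\ast v$ and $h\to-\bar\psi^\top y/R$.

For (iii), suppose that $T^{-1}\sum_tEN_t\le R<\infty$ along a subsequence. The proof of (ii) applies along that
subsequence and gives $G^{\ast\top}\{\Omega^{-1}-(\Omega+\Gamma)^{-1}\}G^\ast\preceq0$, where $\Gamma:=\Omega_\nu/R$.
The identity
\[
  \Omega^{-1}-(\Omega+\Gamma)^{-1}
  =\Omega^{-1}\Gamma^{1/2}(I+\Gamma^{1/2}\Omega^{-1}\Gamma^{1/2})^{-1}\Gamma^{1/2}\Omega^{-1}
\]
then implies $\Gamma^{1/2}\Omega^{-1}G^\ast=0$, that is, $G^{\ast\top}\Omega^{-1}\bar\psi(\nu)=0$ almost surely. On
the other hand, Gaussian integration by parts gives $P(\sigma\nu^\top)=(\partial s/\partial\delta^\top)X\Sigma$ on the
inside goods. By~\eqref{eq:phi}, $P(\bar\psi\nu^\top)=-E(Z^\top X)\Sigma$. The matrix $-E(Z^\top X)$ consists of the
columns of $G^\ast$ that correspond to $\theta_1$. Therefore
\[
  G^{\ast\top}\Omega^{-1}P(\bar\psi\nu^\top)=G^{\ast\top}\Omega^{-1}G^\ast\begin{pmatrix}\Sigma\\0\end{pmatrix}\ne0,
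\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
The budget holds because the levels are independent of the markets. Expanding the two inverses in the definition of
$V_R$ gives the stated formula. The bound on $V-V_R$ then follows from Theorem~\ref{thm:main}(i) and $R\ge L+1$.

It remains to prove regularity. Fix a local path. The expected number of draws is $O(T)$ under $\mathbb P_1$ as well,
so~\eqref{eq:KL} with the two laws interchanged gives $\KL(\mathbb P_1\|\mathbb P_0)=O(1)$. Every event $\mathcal E$
satisfies
\[
  \mathbb P_1(\mathcal E)\log\{1/\mathbb P_0(\mathcal E)\}\le\KL(\mathbb P_1\|\mathbb P_0)+\log2 .
\]
Events that are negligible under $\mathbb P_0$ are thus negligible under $\mathbb P_1$, and~\eqref{eq:linear} holds
along the path.

The measures $P_{T,O}$ satisfy Assumption~\ref{a:markets}(ii) uniformly for large $T$, so
Theorem~\ref{thm:inversion} applies to them. Along the path, $\hat g_t(\theta^\ast)$ therefore has mean
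\[
  \int\bigl\{g(O;\theta^\ast,P_{T,O})-g(O;\theta_T^\ast,P_{T,O})\bigr\}dF_T=-\frac{G^\ast v}{\sqrt T}+O(1/T),
\]
by Lemma~\ref{lem:smooth}. Its distribution converges in total variation to the distribution under the true model,
because it depends on one market and on $R$ draws in expectation. Moreover,
\[
  \|\hat g_t(\theta^\ast)\|\le\|g(O_t;\theta^\ast)\|+C\zeta_t
  +\zeta_t\osc{\hat\delta_t(\theta_2^\ast)-\delta(O_t,\theta_2^\ast;P_{T,O_t})}.
\]
The last factor has a bounded conditional moment of order $5/2$, and $dF_T/dF\le2$. Hence
$\|\hat g_t(\theta^\ast)\|^2$ is uniformly integrable along the path. Its variance thus converges to $\Omega+\Psi_L$,
and the Lindeberg theorem gives $n^{-1/2}\sum\hat g_t(\theta^\ast)\dto N(-G^\ast v,\Omega+\Psi_L)$.
By~\eqref{eq:linear} and $A^\ast G^\ast=I_d$, we conclude that
$\sqrt T(\bar\theta_T-\theta_T^\ast)\dto N(0,\Sigma_\theta+A^\ast\Psi_LA^{\ast\top})$.
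\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
\emph{Step 1: Stratification.} Cut each coordinate axis into $2^k$ intervals of equal normal probability. This divides
$\mathbb R^{d_v}$ into $H:=2^{kd_v}$ equally likely boxes. The partitions are nested and generate the Borel sets, so
martingale convergence gives $\iota_k:=E\|\nu-E(\nu\mid\text{box})\|^2\to0$. A \emph{block} consists of one
independent draw from each box. Run~\eqref{eq:unbiased} with i.i.d.\ blocks in place of single draws, which takes $HR$
draws in expectation.

The average of a function $f$ over a block has mean $Pf$. By Jensen's inequality, its $q$th absolute moment is at most
$P\|f\|^q$. Apart from independence, these are the only properties of a draw used in Lemmas~\ref{lem:step}
and~\ref{lem:runs}. Theorem~\ref{thm:inversion} therefore holds with a constant independent of $k$, and with
$P(\phi_j^2)$ replaced by the variance of the block average of $\phi_j$. By~\eqref{eq:phi2} and
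$S_j\ge\underline s$, the function $\phi_j$ is Lipschitz in $\nu$, uniformly over markets and $\theta$. That variance
is thus $H^{-1}E\Var(\phi_j\mid\text{box})\le C\iota_k/H$. Since $J\le\bar J$, Theorem~\ref{thm:inversion}(iii) gives
\[
  HR\cdot E\bigl(\osc{\hat\delta-\delta^\ast}^2\mid O\bigr)\le C\bigl\{\iota_k+H/(L+1)\bigr\}.
\]
Choose $k$ and then $L$ so that the right side is at most $\eta^2/4$, and set $\varpi:=\eta/(HR)<1$. The conditional
mean square error of $\hat\delta$ is then at most $\varpi\eta/4$.

\emph{Step 2: The table.} For each $J\le\bar J$, the admissible values of $(X,S,\theta_2)$ form a compact set. The map
$\cC_P$ is continuous in these values and is a contraction uniformly over them, so its fixed point is uniformly
continuous in them. Hence there is a function $\delta^\dagger$, constant on the cells of a finite grid, with
$\osc{\delta^\dagger-\delta^\ast}^2\le\varpi\eta/4$.

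\emph{Step 3: Thinning.} Let $B$ be an independent Bernoulli variable with mean $\varpi$. Compute $\hat\delta$ only if
$B=1$, and set
\[
  \check\delta:=\delta^\dagger+(B/\varpi)(\hat\delta-\delta^\dagger).
\]
This is unbiased and uses $\varpi HR=\eta$ draws in expectation. Its error is
$(1-B/\varpi)(\delta^\dagger-\delta^\ast)+(B/\varpi)(\hat\delta-\delta^\ast)$. Each of the two terms has conditional
mean square at most $\eta/4$, which proves (i).

For (ii), we have $b_T=0$ and $\sup_\theta E\|u_t(\theta)\|^2\le\eta_TE\zeta^2\to0$, so the last statement of
Lemma~\ref{lem:outer} applies. The expected number of logit evaluations is at most $2\eta_TT$.
\end{proof}

\section{A Pilot of Negligible Cost}\label{app:pilot}

This appendix shows that Assumption~\ref{a:pilot} can be met under our conditions. Split the pilot markets into two
halves. Let $\bar g(\theta)$ be the average of the unbiased moments $\hat g_t(\theta)$ over the first half, computed
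with a base level $L_0$ and the same draws for every $\theta$. Put $\lambda:=1/\log T_0$. Let $\hat\theta_{T_0}$
minimize $\|\bar g\|$ over the grid $\Theta\cap\lambda\mathbb Z^d$, and let $\hat G$ be the matrix of forward
difference quotients of $\bar g$ on the grid at $\hat\theta_{T_0}$. Let $\hat\Omega$ be the average of
$\hat g_t(\hat\theta_{T_0})\hat g_t(\hat\theta_{T_0})^\top$ over the second half.

\begin{lemma}[Pilot consistency]\label{lem:pilot}
Let Assumptions~\ref{a:sampling}--\ref{a:markets} hold, and let $\theta^\ast$ be the only zero of $\bar m$ in
$\Theta$. Then $\hat\theta_{T_0}\pto\theta^\ast$ and $\hat G\pto G^\ast$. Moreover,
$\hat\Omega\pto\Omega+\Psi_{L_0}$ if $L_0$ is fixed, and $\hat\Omega\pto\Omega$ if $L_0\to\infty$.
\end{lemma}

\begin{proof}
The grid has $O(\lambda^{-d})$ points, and $E\|\bar g(\theta)-\bar m(\theta)\|^2\le C/T_0$ at each of them by
Theorem~\ref{thm:inversion}. The largest error on the grid is therefore $o_p(\lambda)$. Some grid point lies within
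$O(\lambda)$ of $\theta^\ast$, so $\bar m(\hat\theta_{T_0})\pto0$. Continuity, compactness, and uniqueness give
$\hat\theta_{T_0}\pto\theta^\ast$. In particular, the neighbors needed for $\hat G$ lie in $\Theta$ with probability
tending to one.

By Lemma~\ref{lem:smooth}, the difference quotients of $\bar m$ converge to $G(\theta):=E\nabla_\theta g(O;\theta)$
uniformly near $\theta^\ast$. Thus $G$ is continuous there and $\hat G\pto G^\ast$. Finally, the second half of the
pilot is independent of $\hat\theta_{T_0}$. By Lemma~\ref{lem:smooth} and condition (c) of Lemma~\ref{lem:outer},
which was verified in the proof of Theorem~\ref{thm:main}, replacing $\hat\theta_{T_0}$ by $\theta^\ast$ changes
$\hat\Omega$ by $o_p(1)$. The limits follow from the law of large numbers and, when $L_0\to\infty$, from
$E\|u_t(\theta^\ast)\|^2\to0$.
\end{proof}

Assumption~\ref{a:pilot} thus holds with $\hat A:=(\hat G^\top\hat W\hat G)^{-1}\hat G^\top\hat W$ for any
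$\hat W\pto W$. When $\Omega$ is nonsingular, one may take $\hat W=\hat\Omega^{-1}$. For fixed $L_0$, the pilot makes
$O\{T_0(\log T_0)^d\}$ logit evaluations in expectation. This is $o(T)$ if, for example, $T_0\le\sqrt T$, and it
remains so if $L_0$ diverges slowly enough.

\end{document}
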